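# OPTIMAL POINTWISE RATES FOR NOISY MIXED COMPLEMENTARITY PROBLEMS UNDER A HÖLDER ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the mixed complementarity problem (MCP) whose mapping is known only through $N$ noisy evaluations. Suppose that the mapping is of class $C^m$, the solution set is nonempty and lies in a known bounded box, and the $q$-th power of the distance to this set is bounded by a multiple of the natural residual, where $1\le q<m$. Such an error bound suggests the accuracy $N^{-1/(2q)}$. We construct an active-set Newton method which, without knowing $q$, attains in probability the accuracy $N^{-(m-\lfloor q\rfloor+1)/(2m)}$ on every such problem. For Gaussian noise, no method has a better rate on all of them. If derivatives can also be sampled, the accuracy is $N^{-1/2}$. Monotonicity, strict complementarity and isolatedness of solutions are not assumed. The rates are in general not uniform over the class. With an arbitrarily small loss in the exponent, they are uniform for $N$ outside a bounded number of problem-dependent intervals $(T,T^\lambda)$. For $C^2$ problems with a unique solution and Gaussian noise, we also show that weak regularity is necessary and sufficient for function values to give the rate $N^{-1/2}$ on all small reparametrizations of the problem. This result needs no error bound, and the optimal constant is determined.

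**Key words.** Mixed complementarity problem, stochastic approximation, error bound, active-set identification, weak regularity, Newton method.

**AMS subject classifications.** 90C33, 90C15, 62L20, 65K15.

## 1 Introduction

Given $F:\mathbf R^n\to\mathbf R^n$ and a box $B=\{x\mid l\le x\le u\}$ with $-\infty\le l_i<u_i\le+\infty$, the *mixed complementarity problem* (MCP) asks for $x\in B$ satisfying

$$\langle F(x),y-x\rangle\ge0\quad\forall\,y\in B.\tag{1.1}$$

This format includes nonlinear equations and Karush-Kuhn-Tucker systems. The solution set $S$ is the zero set of the natural residual $\Psi(x)=x-\pi_B(x-F(x))$, where $\pi_B$ is the projection onto $B$. Each $\Psi_i(x)$ equals one of the numbers $F_i(x)$, $x_i-l_i$, $x_i-u_i$.

We study (1.1) when $F$ cannot be evaluated exactly. A *method* with budget $N$ chooses $N$ points of $\mathbf R^n$, adaptively and possibly at random. At each chosen point $x$ it observes $F(x)+\xi$, where $\xi$ is a random error, and at the end it returns a point $\hat x_N$. We call this the *value model*. In the *derivative model*, each observation also contains noisy values of the partial derivatives of $F$ of orders less than a given $m$. The latter is the usual situation when $F$ is the expectation of a smooth random mapping which can be sampled.

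Under regularity assumptions, solutions can be estimated with accuracy $N^{-1/2}$ [5, 6, 12]. For degenerate problems, one usually has only a Hölder error bound

$$\operatorname{dist}(x,S)^q\le L\|\Psi(x)\|.\tag{1.2}$$

Residuals below $N^{-1/2}$ cannot be distinguished from zero, so (1.2) suggests the accuracy $N^{-1/(2q)}$. This is indeed the worst-case rate for convex minimization with growth of order $q+1$ [16]; see also [20].

Daryina, Izmailov and Solodov [4] treat degeneracy in a way which suggests a different answer. In their Newton method for exact data, an error bound with $q=2$ serves only to identify the active indices. The speed comes from the resulting overdetermined system, provided that its Jacobian has full column rank. They call this condition *weak regularity*. We show that the same division of tasks is possible for every $q$ and for noisy data, and that the rank condition can be dispensed with. For each fixed $C^m$ problem with $S$ nonempty and in a known bounded box, and satisfying (1.2) with $1\le q<m$, we obtain in the value model

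$$\operatorname{dist}(\hat x_N,S)=O_P\big(N^{-(m-\lfloor q\rfloor+1)/(2m)}\big).\tag{1.3}$$

The exponent exceeds $1/(2q)$ whenever $q>1$, and it tends to $1/2$ as $m\to\infty$. Thus, for smooth problems, a poor error bound delays a nearly parametric rate but does not prevent it.

The simplest instance is a scalar equation with a triple root. Solving $F=0$ gives the accuracy $N^{-1/6}$. But the root is a simple zero of $F''$, which can be estimated much more accurately. The difficulty is to find the counterpart of $F''$ from noisy data, in several variables, when the solution set may be singular.

In Section 2, we enlarge the active set by iterated Jacobian determinants. Near the least degenerate solutions, this turns (1.2) into a Lipschitzian error bound for a system of full rank. Section 3 contains the method and the proof of (1.3). It also shows that the budgets at which a given problem can be substantially harder than (1.3) fill only boundedly many intervals. In Section 4 we prove that (1.3) is optimal, and that neither the error bound nor the exceptional intervals can be removed. Section 5 shows that, for a unique solution, weak regularity is the exact condition for the rate $N^{-1/2}$ in the value model. Earlier work is compared with ours in Section 6.

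Our notation is as follows. Norms are Euclidean, $D=[-1,1]^n$, and $\Omega=[-3,3]^n$. The pseudoinverse of a matrix $J$ is $J^\dagger$. We write $Z_N=O_P(r_N)$ if $Z_N/r_N$ is bounded in probability. In Sections 2 and 3, $C$ and $c$ denote positive constants which depend only on $n,m,q,L,B$ and may change from line to line.

## 2 Higher-Order Active Sets and a Lipschitzian Error Bound

**Definition 2.1** Let $m$ be an integer, $1\le q<m$, and $L\ge1$. The class $\mathcal F(m,q,L)$ consists of the $C^m$ mappings $F:\mathbf R^n\to\mathbf R^n$ such that $\emptyset\ne S\subset D$, all partial derivatives of orders $0,\dots,m$ are bounded by $L$ on $\Omega$, and (1.2) holds on $\Omega$.

Any known bounded box containing $S$ can be scaled into $D$. If $F$ is analytic and $\emptyset\neq S\subset D$, then (1.2) holds on $\Omega$ for some $q$ and $L$ by the Łojasiewicz inequality [2], and $m$ can be taken arbitrarily large. For a unique solution, semistability gives $q=1$, and the 2-regularity condition of [4] gives $q=2$.

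We define finite families $\mathcal G_0\subset\mathcal G_1\subset\dots$ recursively. The family $\mathcal G_0$ consists of the constant $1$, the functions $F_i$, and the functions $x_i-l_i$, $x_i-u_i$ for the finite bounds. To obtain $\mathcal G_{j+1}$, add to $\mathcal G_j$ all $r\times r$ minors of the Jacobians of all ordered $r$-tuples from $\mathcal G_j$, $1\le r\le n$. Members are regarded as formal expressions, so their number does not depend on $F$. The *level* of $g$ is the least $j$ with $g\in\mathcal G_j$.

A member of $\mathcal G_j$ is a polynomial in $x$ and in the derivatives of $F$ of orders at most $j$. Put $\mathcal G=\mathcal G_{m-1}$ and $\nu=|\mathcal G|$. On $\Omega$, members of $\mathcal G$ have first derivatives bounded by $C$, and members of $\mathcal G_{m-2}$ have second derivatives bounded by $C$.

Let $M_i(x)$ be the $i$-th largest of the numbers $|g(x)|$, $g\in\mathcal G$, and define

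$$\mu_i=\max_{x\in S}M_i(x),\qquad i=1,\dots,\nu.\tag{2.1}$$

The functions $M_i$ are Lipschitz on $\Omega$ with constant $C$. Also, $\mu_1\ge\dots\ge\mu_\nu$ and $\mu_1\ge1$.

Given a set $\mathcal A\subset\mathcal G$, thought of as the set of active members, we extract a system of equations from it.

**Definition 2.2** Start with the empty list, and examine the members $h$ of $\mathcal A\cap\mathcal G_{m-2}$ once each, in order of nondecreasing level. If the current list $K$ has length $r<n$, and some $(r+1)\times(r+1)$ minor of the Jacobian of $(K,h)$ does not belong to $\mathcal A$, append $h$. The final list $G$, regarded as a mapping on $\mathbf R^n$, is the *reduced system* of $\mathcal A$.

The next result allows active members to be small rather than zero. This is what will give bounds that are uniform over the class.

**Theorem 2.1** *There exist $\sigma_0\in(0,1)$ and $\kappa\ge3$, depending only on $n,m,q,L,B$, with the following property. Let $F\in\mathcal F(m,q,L)$, $0<\sigma\le\sigma_0$ and $0\le\beta\le\sigma^\kappa$, and suppose that*

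$$\mu_i\notin(\beta^m,\sigma),\qquad i=1,\dots,\nu.\tag{2.2}$$

*Let $z\in S$ and $\mathcal A\subset\mathcal G$ satisfy*

$$|\mathcal G\setminus\mathcal A|=|\{i\mid\mu_i\ge\sigma\}|,\qquad |g(z)|\ge\sigma/2\quad\forall\,g\in\mathcal G\setminus\mathcal A.\tag{2.3}$$

*Then all members of the reduced system $G$ of $\mathcal A$ have level at most $\lfloor q\rfloor-1$, and $\|G(z)\|\le C\beta^m$. For $\|x-z\|\le\sigma^\kappa$, the matrix $G'(x)$ has full row rank with singular values at least $c\sigma$, and*

$$\operatorname{dist}(x,S)\le\sigma^{-\kappa}(\|G(x)\|+\beta).\tag{2.4}$$

**Proof.** Write $d=\lfloor q\rfloor-1\le m-2$, $\alpha=\beta^m$ and $\Delta(x)=\operatorname{dist}(x,S)$. We take $\sigma_0$ small enough for a factor $\sigma^{-1}$ to absorb any of the finitely many constants below.

*Step 1: a local chart.* For $\|x-z\|\le c\sigma$ we have

$$|g(x)|\ge\sigma/4\quad(g\notin\mathcal A),\qquad\qquad |g(x)|\le\alpha\quad(g\in\mathcal A,\ x\in S).\tag{2.5}$$

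The first inequality follows from (2.3) and Lipschitz continuity. If the second failed, then $i=|\mathcal G\setminus\mathcal A|+1$ members would exceed $\alpha$ in modulus at a solution. This would give $\mu_i>\alpha$, contrary to (2.2) and (2.3). In particular, $\|G(z)\|\le C\alpha$.

The Jacobian of every nonempty initial segment $K$ of $G$ has a maximal minor outside $\mathcal A$, and its entries are bounded. By (2.5), the singular values of $K'(x)$ are therefore at least $c\sigma$ for $\|x-z\|\le c\sigma$.

Let $H$ be the initial segment of $G$ formed by the members of level at most $d$. Let the columns of $P$ be an orthonormal basis of $\ker H'(z)$, and put

$$\Theta(x)=(H(x),P^T(x-z)),\qquad e(x)=\|H(x)\|+\alpha.$$

Then $\|\Theta'(z)^{-1}\|\le C/\sigma$, and $\Theta'$ is Lipschitz with constant $C$. By the inverse function theorem, $\Theta$ is injective on a ball of radius $c\sigma$ about $z$. The image contains a ball of radius $c\sigma^2$ about $\Theta(z)$, on which $\|(\Theta^{-1})'\|\le C/\sigma$.

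For $\|x-z\|\le\sigma^3$, let $z'$ be a solution nearest to $x$. Then $\|z'-z\|\le2\sigma^3$, so (2.5) applies to $z'$. The curve

$$\Gamma(t)=\Theta^{-1}\big((1-t)\Theta(z')+t\Theta(x)\big),\qquad t\in[0,1],$$

joins $z'$ to $x$, and $H\circ\Gamma$ is affine. Consequently,

$$\begin{gathered}\|\Gamma'(t)\|+\Delta(\Gamma(t))\le C\Delta(x)/\sigma,\qquad\|\Gamma(t)-z\|\le C\|x-z\|/\sigma,\\ \|(H\circ\Gamma)'(t)\|+e(\Gamma(t))\le Ce(x).\end{gathered}\tag{2.6}$$

*Step 2: the order of vanishing of active members.* Put $\kappa_{d+1}=3$ and $\kappa_j=\kappa_{j+1}+m+2$. We claim that, for $j=d+1,d,\dots,0$,

$$|h(x)|\le\sigma^{-\kappa_j}\big(\Delta(x)^{d+2-j}+e(x)\big)\quad\text{if }h\in\mathcal A\cap\mathcal G_j,\ \ \|x-z\|\le\sigma^{\kappa_j}.\tag{2.7}$$

For $j=d+1$ this follows from $|h(x)|\le|h(z')|+C\Delta(x)$.

Assume (2.7) for $j+1$, and take $h\in\mathcal A\cap\mathcal G_j$. If $h$ belongs to $H$, there is nothing to prove. Otherwise, let $K$ be the list at the moment when $h$ was examined, and let $r$ be its length. Then $K$ is an initial segment of $H$, and its members lie in $\mathcal G_j$. At each point of $\Gamma$, decompose

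$$\nabla h=(K')^T\zeta+w,\qquad K'w=0,\qquad\|\zeta\|\le C/\sigma.$$

If $r=n$, then $w=0$. If $r<n$, then $\|w\|^2$ is the quotient of the Gram determinants of the gradients of $(K,h)$ and of $K$, the latter being $1$ when $r=0$. By the Cauchy-Binet formula, $\|w\|$ is at most $C/\sigma$ times the largest modulus of a maximal minor of the Jacobian of $(K,h)$. Since $h$ was not appended, all these minors belong to $\mathcal A\cap\mathcal G_{j+1}$.

By (2.6), the induction hypothesis applies along $\Gamma$. Integrating $(h\circ\Gamma)'=\langle\zeta,(K\circ\Gamma)'\rangle+\langle w,\Gamma'\rangle$, we obtain

$$|h(x)|\le\alpha+C\sigma^{-1}e(x)+C\sigma^{-2-\kappa_{j+1}}\Delta(x)\Big(\big(\Delta(x)/\sigma\big)^{d+1-j}+e(x)\Big).$$

As $d+1-j\le m-1$, this proves (2.7).

*Step 3: the error bound.* Let $\|x-z\|\le\sigma^{\kappa_0}$. Each $\Psi_i(x)$ is the value of a member of $\mathcal G_0$, and $|\Psi_i(x)|\le C\|x-z\|<\sigma/4$. By (2.5), that member lies in $\mathcal A$. Hence (1.2) and (2.7) give

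$$\Delta(x)^q\le\sigma^{-\kappa_0-1}\big(\Delta(x)^{d+2}+e(x)\big).$$

Note that $0<d+2-q\le1$, and put $\kappa'=(\kappa_0+2)/(d+2-q)$. For $\|x-z\|\le\sigma^{\kappa'}$, the term containing $\Delta(x)^{d+2}$ is at most $\sigma\Delta(x)^q$. Thus

$$\Delta(x)^q\le2\sigma^{-\kappa_0-1}e(x).\tag{2.8}$$

Now let $\|x-z\|\le\sigma^{\kappa'+2}$ and $y=\Theta^{-1}(H(z),P^T(x-z))$. Then $\|y-z\|\le\sigma^{\kappa'}$, $\|x-y\|\le Ce(x)/\sigma$, and $e(y)\le C\beta^m$. Applying (2.8) to $y$ and using $1\le q<m$, we conclude that

$$\Delta(x)\le\|x-y\|+\Delta(y)\le\sigma^{-\kappa'}(\|H(x)\|+\beta).\tag{2.9}$$

*Step 4: $G=H$.* Put $\kappa=2\kappa'+4$ and $t=\sigma^{\kappa'+2}$, so that $\alpha\le\beta\le t^2$. Suppose that some member $h$ immediately follows $H$ in $G$. By Step 1, there is a unit vector $v\in\ker H'(z)$ with $|h'(z)v|\ge c\sigma$. At $x=z+tv$, Taylor's formula gives

$$\|H(x)\|\le Ct^2,\qquad|h(x)|\ge c\sigma t-Ct^2.$$

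By (2.9), $\Delta(x)\le C\sigma^2t$. Then (2.5) gives $|h(x)|\le\alpha+C\Delta(x)\le C\sigma^2t$, a contradiction for small $\sigma$. Therefore $G=H$, and (2.9) implies (2.4). ∎

For a fixed problem, one can always take $\beta=0$ and $\sigma$ below all positive $\mu_i$. The theorem then says that, near a solution with the fewest vanishing members of $\mathcal G$, the MCP is equivalent to a system of equations of full row rank. This system involves derivatives of $F$ of orders at most $\lfloor q\rfloor-1$.

## 3 An Active-Set Newton Method for Noisy Data

In this section we assume that, given the past, each observation error has mean zero and second moment at most $L$. For $0\le j\le m-1$, put

$$a_j=\frac{m-j}{2m}\ \text{ in the value model},\qquad a_j=\frac12\ \text{ in the derivative model}.$$

The following estimate is standard in stochastic approximation; cf. [15].

**Lemma 3.1** *Let $F\in C^m$ have derivatives of orders $0,\dots,m$ bounded by $L$ on $\Omega$, and let $x\in[-2,2]^n$. From $s\ge m^n$ observations one can compute estimates $\hat g(x)$, $g\in\mathcal G$, with the following property. For $1\le t\le s^{1/(2m)}$, with conditional probability at least $1-Ct^{-2}$,*

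$$|\hat g(x)-g(x)|\le Cts^{-a_j}\qquad\forall\,g\in\mathcal G_j,\quad j=0,\dots,m-1.$$

**Proof.** In the derivative model, estimate the derivatives of $F$ by averaging. In the value model, put $r=s^{-1/(2m)}$ and average $\lfloor s/m^n\rfloor$ observations at each node $x+rv$, $v\in\{0,1/m,\dots,(m-1)/m\}^n$. Interpolate the averages by a polynomial of degree less than $m$ in each variable, and differentiate it at $x$. This procedure reproduces the Taylor polynomial of degree $m-1$. Hence the root mean square error for a derivative of order $j$ is at most $Cr^{-j}(r^m+s^{-1/2})$.

In both models, this error is at most $Cs^{-a_j}$. Substitute the estimated derivatives into the polynomial defining $g$, and apply Chebyshev's inequality and the Lipschitz continuity of polynomials on bounded sets. ∎

We write $\hat\Psi$, $\hat M_i$, $\hat G$, $\hat G'$ for the quantities computed from these estimates. The entries of the Jacobian of a reduced system are themselves members of $\mathcal G$.

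**Algorithm 3.1** Given $m$ and $N$, put $p=4m^2(2n+3)$, $\tau=N^{-1/p}$ and $\delta=\tau^{4m}$.

1. *Search.* Take the uniform grid in $D$ with $\lceil2/\delta\rceil+1$ points per coordinate. Divide $\lfloor N/2\rfloor$ observations equally among the grid points, rounding down, and compute the estimates of Lemma 3.1 at each of them. Let $X$ be the set of grid points with $\|\hat\Psi(x)\|\le\delta^{1/2}$.

2. *Identification.* Put $\hat\mu_i=\max_{x\in X}\hat M_i(x)$ and $i_*=|\{i\mid\hat\mu_i>\tau\}|$. Choose $x^0\in X$ maximizing $\hat M_{i_*}$. Obtain $\mathcal A$ from $\mathcal G$ by deleting the $i_*$ members with the largest $|\hat g(x^0)|$. Let $G$ be the reduced system of $\mathcal A$.

3. *Newton iterations.* For $k=0,\dots,2p-1$, use $\lfloor N/(4p)\rfloor$ new observations to compute
$$x^{k+1}=x^k-\hat G'(x^k)^\dagger\hat G(x^k).$$
Return $\hat x_N=x^{2p}$.

If $G$ is empty, the iterates equal $x^0$. If a step is undefined, the algorithm returns $0$. The constants $q$ and $L$ are not used.

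**Theorem 3.1** *Let $1\le q<m$ and $a=a_{\lfloor q\rfloor-1}$. That is, $a=(m-\lfloor q\rfloor+1)/(2m)$ in the value model and $a=1/2$ in the derivative model. Algorithm 3.1 has the following properties.*

(a) *For every $F\in\mathcal F(m,q,L)$, it holds that $\operatorname{dist}(\hat x_N,S)=O_P(N^{-a})$.*

(b) *For every $\varepsilon\in(0,1)$ there exist $N_0$ and $\lambda>1$, depending only on $n,m,q,L,B,\varepsilon$, such that for every $F\in\mathcal F(m,q,L)$,*

$$\mathbf P\big\{\operatorname{dist}(\hat x_N,S)\le N^{-a+\varepsilon}\big\}\ge1-\varepsilon$$

*for all $N\ge N_0$ outside at most $\nu$ intervals of the form $(T,T^\lambda)$. The intervals depend on $F$, while $\nu$ depends only on $n,m,B$.*

**Proof.** We first establish a finite-sample estimate. Suppose that (2.2) holds, and that

$$\beta\le\tau\le\sigma^{\kappa+1},\qquad\sigma\le\sigma_0,\qquad1\le t\le1/\tau.\tag{3.1}$$

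We claim that, after decreasing $\sigma_0$ if necessary,

$$\mathbf P\big\{\operatorname{dist}(\hat x_N,S)\le C\sigma^{-\kappa}(tN^{-a}+\beta)\big\}\ge1-C\tau-Ct^{-2}.\tag{3.2}$$

Note that (3.1) implies $\sigma\ge\tau^{1/4}$ and $\beta^m\le\tau^2$, and that a small $\sigma_0$ forces $N$ to be large.

The grid has at most $C\delta^{-n}$ points, and $N=\delta^{-m(2n+3)}$. The budget $s$ of each point therefore satisfies $s^{1/(2m)}\ge c\delta^{-(n+3)/2}$. Use Lemma 3.1 with $\delta^{-(n+1)/2}$ in place of $t$, and take a union bound. With probability at least $1-C\delta$,

$$|\hat g(x)-g(x)|\le C\delta\quad\text{for all grid points }x\text{ and all }g\in\mathcal G.\tag{3.3}$$

Assume (3.3). Then $X$ contains a nearest grid point to each solution. By (1.2), each $x\in X$ satisfies

$$\operatorname{dist}(x,S)\le(2L\tau^{2m})^{1/q}\le C\tau^2.$$

It follows that $|\hat\mu_i-\mu_i|\le C\tau^2$ for all $i$. By (2.2), we then have $i_*=|\{i\mid\mu_i\ge\sigma\}|\ge1$.

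Let $z$ be a solution nearest to $x^0$. For $g\notin\mathcal A$,

$$|g(z)|\ge\hat\mu_{i_*}-C\tau^2\ge\sigma-C\tau^2\ge\sigma/2.$$

Thus (2.3) holds, and Theorem 2.1 applies. In particular, the members of $G$ have level at most $\lfloor q\rfloor-1$, and $\|G(x^0)\|\le C\tau^2$.

Put $\rho_k=\|G(x^k)\|$ and $\eta=CtN^{-a}$. Since $N^{-1/(2m)}\le\tau^{20}$, we have $\eta\le\tau^2$. As long as $\|x^k-z\|\le\sigma^\kappa$, Lemma 3.1 shows that, with conditional probability at least $1-Ct^{-2}$,

$$\|\hat G(x^k)-G(x^k)\|\le\eta,\qquad\|\hat G'(x^k)-G'(x^k)\|\le\tau^2.$$

On this event $\hat G'(x^k)$ has full row rank. The step $v^k=x^{k+1}-x^k$ then satisfies

$$\hat G(x^k)+\hat G'(x^k)v^k=0,\qquad\|v^k\|\le C(\rho_k+\eta)/\sigma.$$

If $\rho_k\le C\tau^2$, it follows that $\|v^k\|\le\tau$ and

$$\rho_{k+1}\le\eta+\tau^2\|v^k\|+C\|v^k\|^2\le\eta+\tau^{1/2}(\rho_k+\eta).$$

By induction, $\rho_k\le3\eta+\tau^{k/2}\rho_0$ and $\|x^k-z\|\le(2p+1)\tau\le\sigma^\kappa$ for all $k\le2p$, except with probability $Ct^{-2}$. Hence $\rho_{2p}\le3\eta+1/N$, and (2.4) gives (3.2).

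To prove (a), take $\beta=0$, and let $\sigma$ be the smaller of $\sigma_0$ and the least positive $\mu_i$. Then (2.2) holds. For each fixed $t\ge1$, so does (3.1) when $N$ is large.

To prove (b), fix $t$ so that $Ct^{-2}\le\varepsilon/2$, and take

$$\beta=1/N,\qquad\sigma=N^{-\gamma},\qquad\gamma=\min\Big\{\frac{\varepsilon}{2\kappa},\ \frac1{p(\kappa+1)}\Big\}.$$

For $N\ge N_0$, conditions (3.1) hold and (3.2) implies the asserted bound, provided that (2.2) holds. Condition (2.2) fails only if $\mu_i^{-1/m}<N<\mu_i^{-1/\gamma}$ for some $\mu_i>0$. These are at most $\nu$ intervals of the required form, with $\lambda=m/\gamma$. ∎

Assertion (b) can be read as follows. Along the budgets $N=2^{2^j}\ge N_0$, the number of indices $j$ at which the bound fails is at most $\nu(1+\log_2\lambda)$, for every problem in the class.

## 4 Lower Bounds

Here we work in the value model, with independent $\mathcal N(0,\Sigma)$ errors and $\Sigma$ positive definite. A method means a sequence of procedures, one for each $N$. Since (1.3) holds for each fixed problem, a matching lower bound must exhibit one problem which is hard for infinitely many $N$. We obtain it from Baire's theorem.

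By the chain rule for relative entropy and Pinsker's inequality, the laws of a run under $F$ and under $\tilde F$ differ in total variation by at most

$$\tfrac12\sqrt N\,\sup_x\|\Sigma^{-1/2}(F(x)-\tilde F(x))\|.\tag{4.1}$$

Call $(F_\omega,x_\omega)$, $\omega\in\mathcal X$, a *continuous family* if $\mathcal X$ is a Baire space, $x_\omega\in\mathbf R^n$ depends continuously on $\omega$, and $F_\omega$ depends continuously on $\omega$ in the uniform distance. For such a family, (4.1) shows that the expectation of a bounded Lipschitz function of $\hat x_N-x_\omega$ is continuous in $\omega$.

**Lemma 4.1** (a) *Let $R_N$ be continuous functions on a Baire space $\mathcal X$. If $\limsup_N\sup_OR_N\ge0$ for every nonempty open set $O$, then $\limsup_NR_N(\omega)\ge0$ on a residual set.*

(b) *Consider a continuous family and numbers $\theta_N>0$. Suppose that every $\omega$ in a dense subset of $\mathcal X$ is the limit of a sequence $\omega_N$ satisfying $\|x_{\omega_N}-x_\omega\|=\theta_N$ for large $N$ and $\sup_x\|F_{\omega_N}(x)-F_\omega(x)\|=o(N^{-1/2})$. Then, for every method and all $\omega$ in a residual set,*

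$$\limsup_N\,\mathbf E_\omega\min\{1,\|\hat x_N-x_\omega\|/\theta_N\}\ge1/2.\tag{4.2}$$

**Proof.** For all integers $i,j\ge1$, the set of $\omega$ with $R_N(\omega)>-1/i$ for some $N\ge j$ is open and dense. Intersecting these sets proves (a).

For (b), the losses in (4.2) relative to $x_\omega$ and to $x_{\omega_N}$ sum to at least $1$ at every output. By (4.1), one of the two expected losses is at least $1/2-o(1)$. Apply (a) to the expected loss minus $1/2$. ∎

Below, $\chi$ is a $C^\infty$ function with values in $[0,1]$, supported in the unit ball and equal to $1$ near the origin.

**Theorem 4.1** *Let $n=1$, $B=\mathbf R$, $1\le q<m$ and $a=(m-\lfloor q\rfloor+1)/(2m)$. There exists $L$ with the following property. For every method in the value model with Gaussian noise and every sequence $\varepsilon_N\to0+$, there is $F\in\mathcal F(m,q,L)$ with a unique solution $b$ such that $|\hat x_N-b|$ is not $O_P(\varepsilon_NN^{-a})$.*

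**Proof.** Put $k=\lfloor q\rfloor$. Let $\mathcal X$ consist of the pairs $(F,b)$ such that $F\in C^m$, $|b|<1$, and

$$F(x)=x^k+f(x),\qquad\max_{0\le j\le m}\sup_x|f^{(j)}(x)|<\tfrac12,\qquad F^{(j)}(b)=0\quad(0\le j<k).$$

This is a nonempty, relatively open subset of a closed subset of a Banach space, and so it defines a continuous family. Since $F^{(k)}\ge k!/2$, Taylor's formula gives $|F(x)|\ge|x-b|^k/2$. Hence $b$ is the only solution, and $|x-b|^q\le8|F(x)|$ on $\Omega$. All these mappings lie in one class $\mathcal F(m,q,L)$.

Fix $(F,b)\in\mathcal X$, and put

$$r=N^{-1/(2m)},\qquad\theta_N=\varepsilon_N^{1/2}N^{-a}=\varepsilon_N^{1/2}r^{m-k+1},\qquad b_N=b+\theta_N.$$

Let $Q$ be the Taylor polynomial of $F$ at $b_N$ of degree $k-1$, and define

$$F_N(x)=F(x)-Q(x)\chi((x-b_N)/r).$$

Then $F_N^{(j)}(b_N)=0$ for $j<k$. We have $F^{(j)}(b_N)=O(\theta_N^{k-j})$ for $j<k$, and $\theta_N\le r$ for large $N$. Thus $Q^{(i)}=O(\theta_Nr^{k-1-i})$ on $[b_N-r,b_N+r]$, and therefore

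$$\sup_x|(F_N-F)^{(i)}(x)|=O(\varepsilon_N^{1/2}r^{m-i}),\qquad i=0,\dots,m.$$

It follows that $(F_N,b_N)\to(F,b)$ in $\mathcal X$, and that $\sup|F_N-F|=o(N^{-1/2})$. By Lemma 4.1, (4.2) holds for some $(F,b)$. This is incompatible with $|\hat x_N-b|=O_P(\varepsilon_N^{1/2}\theta_N)$. ∎

Without an error bound, smoothness and monotonicity guarantee no rate at all.

**Proposition 4.1** *Let $n=1$, $B=\mathbf R$ and $\theta_N\to0+$. For every method in the value model with Gaussian noise, there is a strictly increasing $F\in C^\infty$ whose zero lies in $D$ and satisfies (4.2).*

**Proof.** Let $\mathcal X$ consist of the pairs $(F,b)$ such that $F\in C^\infty$ is nondecreasing, $F(x)=x$ for $|x|\ge1$, and $F$ vanishes at $b$ together with all its derivatives. With the $C^\infty$ topology, $\mathcal X$ is a complete metric space.

The pairs for which $F$ vanishes near $b$ are dense. Indeed, multiply $F'$ by $1-\chi((x-b)/r)$, restore its integrals over $(-1,b)$ and $(b,1)$ by adding multiples of two fixed nonnegative bumps supported away from $b$, and let $r\to0$. For such a pair, $(F,b+\theta_N)\in\mathcal X$ when $N$ is large. Hence Lemma 4.1(b) applies.

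The strictly increasing members form a $G_\delta$ set. It is dense, by taking convex combinations with a strictly increasing member having the same $b$. It therefore meets the residual set on which (4.2) holds. ∎

We next show that the exceptional intervals in Theorem 3.1(b) are unavoidable.

**Example 4.1** Let $n=1$, $B=\mathbf R$, $\Sigma=1$ and $F_\theta(x)=x^3-\theta^3$, $0\le\theta\le1$. Since $|F_\theta(x)|\ge|x-\theta|^3/4$, these mappings lie in one class $\mathcal F(m,3,L)$ for each $m\ge4$.

Fix $a'\in(1/6,1/2)$. Suppose that, on $F_0$, a method has error at most $N^{-a'}$ with probability at least $0.9$ for all large $N$. By (4.1), for small $\theta$ and

$$(2/\theta)^{1/a'}<N\le\theta^{-6}/25,$$

its error on $F_\theta$ exceeds $\theta/2>N^{-a'}$ with probability at least $0.8$. This range contains an interval $(T,T^\lambda)$ with $\lambda>1$ independent of $\theta$. At its right end, the error is at least of order $N^{-1/6}$.

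## 5 Weakly Regular Solutions

We now drop the error bound, and ask when function values alone give the rate $N^{-1/2}$. Throughout this section, $F\in C^2$ and the MCP has a unique solution $\bar x\in\operatorname{int}D$. The errors are independent and identically distributed, with mean zero and positive definite covariance $\Sigma$. Define

$$A=\{i\mid F_i(\bar x)=0\},\qquad A_+=\{i\mid l_i<\bar x_i<u_i\}\subset A,\qquad J=\frac{\partial F_A}{\partial x_{A_+}}(\bar x).$$

Following [4], we call $\bar x$ *weakly regular* if $J$ has full column rank. In that case we put

$$V=(J^T\Sigma_{AA}^{-1}J)^{-1}.$$

Weak regularity does not imply (1.2). For instance, let $B=\mathbf R\times\mathbf R_+$ and $F(x)=(\psi(x_1),x_1+x_2)$, where $\psi\in C^\infty$ is strictly increasing and vanishes to infinite order at $0$. The unique solution $0$ is weakly regular, while $\Psi(t,0)=(\psi(t),0)$ for $t>0$.

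**Theorem 5.1** *There is a method in the value model, independent of $F$ and $\Sigma$, with the following property. Under the assumptions of this section, if $\bar x$ is weakly regular, then $(\hat x_N)_i=\bar x_i$ for all $i\notin A_+$ with probability tending to one, and*

$$\sqrt N(\hat x_N-\bar x)_{A_+}\to\mathcal N(0,V)\quad\text{in distribution}.$$

**Proof.** Perform Step 1 of Algorithm 3.1 with $m=2$ and budget $N'=\lfloor N/\log N\rfloor$, so that $\tau=(N')^{-1/p}$. The proof of (3.3) did not use (1.2). On the event (3.3), the set $X$ contains a grid point nearest to $\bar x$. By uniqueness and compactness, $X$ shrinks to $\bar x$ as $N\to\infty$.

Choose $x^0\in X$ maximizing the number of $g\in\mathcal G_0$ with $|\hat g(x^0)|\le\delta^{1/2}$. For large $N$, a member with $g(\bar x)\ne0$ is counted at no point of $X$. All members with $g(\bar x)=0$ are counted at the nearest grid point. Thus the members counted at $x^0$ are exactly those vanishing at $\bar x$. This identifies $A$, $A_+$ and the attained bounds. By weak regularity, the gradients of these members at $\bar x$ span $\mathbf R^n$, and so $\|x^0-\bar x\|=O(\delta^{1/2})$.

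Fix the coordinates outside $A_+$ at their bounds. Regard $F_A$ as a function of $y=x_{A_+}$, with Jacobian $J(y)$, and put $\bar y=\bar x_{A_+}$. Consider the Gauss-Newton step

$$y^+=y-\hat C\hat F_A(y),\qquad\hat C=(\hat J^TW\hat J)^{-1}\hat J^TW,$$

where $\hat J$ estimates $J(y)$ from $N'$ observations. Lemma 3.1 gives $\|\hat J-J(y)\|=O_P((N')^{-1/4})$. Since $\hat C\hat J$ is the identity matrix,

$$y^+-\bar y=-\hat C\big(\hat F_A(y)-F_A(y)\big)+O_P\Big(\big((N')^{-1/4}+\|y-\bar y\|\big)\|y-\bar y\|\Big).\tag{5.1}$$

First take $p$ steps with $W$ the identity matrix and $\hat F_A$ estimated from $N'$ observations. By (5.1), each step gives $\|y^+-\bar y\|=O_P((N')^{-1/2}+\tau\|y-\bar y\|)$. After these steps the error is $O_P((N')^{-1/2})$.

For the last step, estimate $\hat J$ as before, and make the remaining $N-o(N)$ observations at the current point. Let $\hat F_A$ be the sample mean of their $A$-components, and let $W$ be the inverse of the sample covariance of these components. The remainder in (5.1) is $O_P((N')^{-3/4})$, which is negligible relative to $N^{-1/2}$. Also, $\hat C\to VJ^T\Sigma_{AA}^{-1}$ in probability. The central limit theorem completes the proof. ∎

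A method can be tailored to any single problem, so a converse must concern a family of problems. We use smooth reparametrizations, which preserve the index sets and the rank of $J$.

Let $U\subset\operatorname{int}D$ be a closed ball about $\bar x$ on which $l_i<x_i<u_i$ for $i\in A_+$, and $F_i\ne0$ for $i\notin A$. Let $\mathcal X$ be the set of $C^\infty$ mappings $\varphi:\mathbf R^n\to\mathbf R^n$ supported in $U$, with $\varphi_i=0$ for $i\notin A_+$ and $\|\varphi\|_{C^1}<\varepsilon_0$. It is open in a Fréchet space. For $\varphi\in\mathcal X$, put

$$\Phi=\mathrm{id}+\varphi,\qquad F_\varphi=F+\Lambda(F_A\circ\Phi-F_A),\qquad\Lambda=\Sigma_{\cdot A}\Sigma_{AA}^{-1},$$

where $\Sigma_{\cdot A}$ consists of the columns of $\Sigma$ indexed by $A$. Note that $(F_\varphi)_A=F_A\circ\Phi$.

We fix $\varepsilon_0$ so small that $\Phi$ is a diffeomorphism preserving $U$, and that $(F_\varphi)_i$ has the sign of $F_i(\bar x)$ on $U$ for $i\notin A$. Checking the complementarity conditions coordinatewise shows that $x$ solves the MCP for $F_\varphi$ if, and only if, $\Phi(x)$ solves it for $F$. Hence $x_\varphi=\Phi^{-1}(\bar x)$ is the unique solution for $F_\varphi$, and we have a continuous family. The sets $A$ and $A_+$ are unchanged. The corresponding matrix $J_\varphi$ is $J$ multiplied on the right by a nonsingular matrix. In the weakly regular case, $V_\varphi$ denotes the corresponding matrix $V$.

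**Theorem 5.2** *Under the assumptions of this section, let the errors be Gaussian and $A_+\ne\emptyset$. For every method in the value model, the following holds for all $\varphi$ in a residual subset of $\mathcal X$.*

(a) *If $\bar x$ is not weakly regular, then $\|\hat x_N-x_\varphi\|$ is not $O_P(N^{-1/2})$ under $F_\varphi$.*

(b) *If $\bar x$ is weakly regular, then for all integers $K\ge1$,*

$$\limsup_N\,\mathbf E_\varphi\min\{K,N\|\hat x_N-x_\varphi\|^2\}\ge\mathbf E\min\{K,\|Z_\varphi\|^2\},\qquad Z_\varphi\sim\mathcal N(0,V_\varphi).$$

**Proof.** Fix $\varphi\in\mathcal X$ and $\rho>0$, and identify $\mathbf R^{|A_+|}$ with the corresponding coordinate subspace. For $\theta$ in this subspace with $\|\theta\|\le\rho/\sqrt N$, define $\varphi_\theta$ by

$$x+\varphi_\theta(x)=\Phi\big(x-\theta\chi_N(x)\big),\qquad\chi_N(x)=\chi\big((x-x_\varphi)\log N\big).$$

As $N\to\infty$, we have $\varphi_\theta\to\varphi$ in $\mathcal X$, uniformly in $\theta$. For large $N$, it holds that $x_{\varphi_\theta}=x_\varphi+\theta$. Since the support of $\chi_N$ shrinks to $x_\varphi$, we also have, uniformly in $x$ and $\theta$,

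$$F_{\varphi_\theta}(x)=F_\varphi(x)-\chi_N(x)\Lambda J_\varphi\theta+o(N^{-1/2}).\tag{5.2}$$

In case (a), choose $\theta\in\ker J_\varphi$ with $\|\theta\|=\rho/\sqrt N$. By (5.2), Lemma 4.1(b) applies with $\theta_N=\rho/\sqrt N$. Intersect the resulting residual sets over all positive integers $\rho$. On the intersection, (4.2) excludes boundedness in probability of $\sqrt N\|\hat x_N-x_\varphi\|$.

In case (b), (4.1) allows us to discard the remainder in (5.2). The resulting observations can be simulated from independent vectors $Y_t\sim\mathcal N(-\Lambda J_\varphi\theta,\Sigma)$, $t=1,\dots,N$. Indeed, answer the $t$-th query $x$ by

$$F_\varphi(x)+\chi_N(x)Y_t+(1-\chi_N(x)^2)^{1/2}\xi_t,$$

with independent $\xi_t\sim\mathcal N(0,\Sigma)$. Since $\Lambda^T\Sigma^{-1}\Lambda=\Sigma_{AA}^{-1}$, the vectors $Y_t$ have a sufficient statistic with law $\mathcal N(\theta,V_\varphi/N)$.

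Consider the estimation of $h$ from one observation with law $\mathcal N(h,V_\varphi)$, under the loss $\min\{K,\|\cdot\|^2\}$. The minimax risk over $\|h\|\le\rho$ tends to $\mathbf E\min\{K,\|Z_\varphi\|^2\}$ as $\rho\to\infty$. This standard fact follows from Anderson's lemma by using Gaussian priors of growing variance [18, Ch. 8].

Let $R_N(\varphi)$ be the expected loss on the left in (b) minus the right-hand side. It is continuous in $\varphi$. The preceding argument, with $h=\sqrt N\theta$, gives $\liminf_N\sup_OR_N\ge0$ for every nonempty open $O\subset\mathcal X$. Apply Lemma 4.1(a), and intersect over $K$. ∎

Theorem 5.1 applies to every $F_\varphi$ when $\bar x$ is weakly regular. Thus the rate $N^{-1/2}$ is attainable on the whole family if, and only if, $\bar x$ is weakly regular. The method of Theorem 5.1 then attains the bound in (b).

## 6 Comparison with Other Results

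Identification by thresholding an error bound is due to Facchinei, Fischer and Kanzow [7]. It was combined with overdetermined Newton systems in [4]. Curtis, Robinson and Zebiane [3] study identification from noisy data under a constraint qualification and a second-order condition. In Theorem 5.1, identification needs no error bound, because the method selects the largest consistent active set. A similar principle underlies moment selection in [1], and the weighting in the last step is that of Hansen [9]. It selects an asymptotically optimal matrix for the reduction to a square system considered in [4].

The limit theory for sample average approximations in [12] assumes a well-behaved linearized problem. The optimality results of Duchi and Ruan [6] and of Davis, Drusvyatskiy and Jiang [5] assume strict complementarity. In that case $J$ is square, and $V$ is the familiar matrix $J^{-1}\Sigma_{AA}J^{-T}$. When strict complementarity fails, Theorem 5.2(b) gives optimality among problems with the same active sets. It is not a local minimax statement over all perturbations of $F$.

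The lower bounds in [16, 20] allow the hard problem to change with $N$. They are consistent with Theorem 3.1, as Example 4.1 shows. A gap between pointwise and minimax rates is known for finite mixtures [11]. Lee and Liao [13] recover the parametric rate for moment equations when the Jacobian is deficient in a known way. In Theorem 3.1 the form of the degeneracy is unknown and its order is any $q<m$. Part (b) limits how often one problem can exploit the lack of uniformity.

The families $\mathcal G_j$ are Jacobian extensions in the sense of Thom. Step 2 in the proof of Theorem 2.1 is a quantitative form of the idea in [17], where zero sets of smooth mappings satisfying a Łojasiewicz inequality are shown to have smooth points. The same construction underlies deflation for polynomial and analytic systems [8, 10, 14]. Newton's method for perturbed systems with nonisolated zeros of known constant rank is analyzed in [19]. To our knowledge, these works give neither the optimal dependence on noise under (1.2) alone nor a guarantee like Theorem 3.1(b).

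Our results concern the number of observations in fixed dimension, and they require $F$ to be observable outside $B$. The number $\nu$ and the thresholds on $N$ grow very rapidly with $n$ and $m$, and the search step uses a grid. We make no claim that Algorithm 3.1, as stated, is practical.

## References

[1] D.W.K. Andrews. Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67:543–563, 1999.

[2] E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

[3] F.E. Curtis, D.P. Robinson, and L. Zebiane. Active-set identification in noisy and stochastic optimization. arXiv:2509.00888, 2025.

[4] A.N. Daryina, A.F. Izmailov, and M.V. Solodov. A class of active-set Newton methods for mixed complementarity problems. *SIAM Journal on Optimization*, 15:409–429, 2004.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52:1485–1508, 2024.

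[6] J.C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.

[7] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

[8] M. Giusti and J.-C. Yakoubsohn. Numerical approximation of multiple isolated roots of analytic systems. arXiv:1707.06301, 2017.

[9] L.P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50:1029–1054, 1982.

[10] J.D. Hauenstein and C.W. Wampler. Isosingular sets and deflation. *Foundations of Computational Mathematics*, 13:371–403, 2013.

[11] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46:2844–2870, 2018.

[12] A.J. King and R.T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Mathematics of Operations Research*, 18:148–162, 1993.

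[13] J.H. Lee and Z. Liao. On standard inference for GMM with local identification failure of known forms. *Econometric Theory*, 34:790–814, 2018.

[14] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. *Theoretical Computer Science*, 359:111–122, 2006.

[15] B.T. Polyak and A.B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26:126–133, 1990.

[16] A. Ramdas and A. Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[17] R. Thom. On some ideals of differentiable functions. *Journal of the Mathematical Society of Japan*, 19:255–259, 1967.

[18] A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180, 2021.

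[20] Y. Zhu, S. Chatterjee, J.C. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. In *Advances in Neural Information Processing Systems 29*, 2016.
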